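\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\renewcommand{\i}{{\mathrm{i}}}
\renewcommand{\d}{{\mathrm{d}}}
\renewcommand{\Re}{{\mathfrak{Re}\,}}
\renewcommand{\Im}{{\mathfrak{Im}\,}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\sa}{\mathsf{a}}
\newcommand{\scc}{\mathsf{c}}
\newcommand{\sr}{\mathsf{r}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\codim}{codim}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[A converse to the Keating-Snaith formula]{A converse to the Keating-Snaith formula: characteristic polynomials, gamma variables and root systems}
\author{Claude}
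\date{Autonomous unpublished manuscript}

\begin{abstract}
The moments of the modulus of the characteristic polynomial of a Haar unitary matrix, taken at the point $1$, form a quotient of products of Gamma functions. We determine all closed connected subgroups of $U(N)$ which have this property, once the eigenvalues forced to equal $1$ are removed. Among irreducible groups with no such eigenvalue, there are only $U(N)$, $SO(2n)$, $USp(2n)$ and $SU(3)$. This follows from a converse to Macdonald's constant term identity: if a finite product of positive powers of functions $|1-\chi|$, where the $\chi$ are arbitrary non-trivial characters of a torus, has moments of Gamma type, then these characters and their inverses form a root system. We also find all the possible exponents. They are those of the identities of Macdonald, Dixon, Watson and Morris, and one further family of type $C_n$, whose moments we compute.
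\end{abstract}
\maketitle

\section{Introduction, motivation and statement of the results}

Let $U$ be a Haar distributed element of the unitary group $U(N)$, and let $Z_N=\det(I-U)$. The random matrix model for the Riemann zeta function rests on the following exact computation.

\begin{prop}[Keating-Snaith \cite{KS1}, Nikeghbali-Yor \cite{NY}]
For $\Re s>-1$,
\begin{equation}\label{KS}
\mathbb{E}\left[|Z_N|^{s}\right]=\prod_{j=1}^{N}\frac{\Gamma(j)\Gamma(j+s)}{\Gamma(j+s/2)^2}.
\end{equation}
In other words, if $\gamma_j,\gamma_j'$ are gamma variables of parameter $j$, independent of each other and of $U$, then
\begin{equation}\label{NY}
|Z_N|\prod_{j=1}^{N}\sqrt{\gamma_j\gamma_j'}\ \stackrel{\mathrm{law}}{=}\ \prod_{j=1}^{N}\gamma_j .
\end{equation}
\end{prop}

Formula (\ref{KS}) produces the Barnes factor $G(1+\lambda)^2/G(1+2\lambda)$ of the moments conjecture, and Nikeghbali and Yor used (\ref{NY}) to derive this factor from a limit theorem for gamma variables. There are similar formulas for $SO(2n)$ and $USp(2n)$ \cite{KS2}, and a probabilistic proof of (\ref{KS}) is given in \cite{BHNY}. Keating, Linden and Rudnick \cite{KLR} treated some representations of the exceptional groups by means of Macdonald's constant term identity \cite{Mac,Opd}. Every compact group of matrices has a random characteristic polynomial, so these examples raise two questions:
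\begin{itemize}
\item for which groups can the law of the characteristic polynomial be expressed through gamma variables?
\item must a root system be responsible for every such expression?
\end{itemize}
We answer both for connected groups, in the following sense.

\begin{defn}
A positive random variable $Y$ has \emph{moments of Gamma type} if
\begin{equation}\label{gt}
\mathbb{E}\left[Y^s\right]=c\,D^{s}\prod_{j}\Gamma(a_js+b_j)^{\varepsilon_j},\qquad \Re s\ge0,
\end{equation}
where the product is finite, $D>0$, $a_j>0$, $b_j\in\mathbb{C}$ and $\varepsilon_j=\pm1$.
\end{defn}

This is the notion of Janson \cite{Jan}, except that we take the $a_j$ positive and allow complex $b_j$. Any identity in law like (\ref{NY}), with positive powers of independent gamma or beta variables on each side, implies (\ref{gt}).

Let $K\neq\{I\}$ be a closed connected subgroup of $U(N)$, let $N_0$ be the multiplicity of the zero weight in $\mathbb{C}^N$, and let $U$ be Haar distributed on $K$. Almost surely $1$ is an eigenvalue of multiplicity $N_0$, and we put
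$$Z_K=\lim_{z\to1}\frac{\det(zI-U)}{(z-1)^{N_0}}.$$

\begin{thm}\label{thmirr}
Assume that the closed connected group $K$ acts irreducibly on $\mathbb{C}^N$.
\begin{enumerate}
\item If $N_0=0$, then $|\det(I-U)|$ has moments of Gamma type if and only if $K$ is conjugate to one of
$$U(N),\qquad SO(2n)\ (n\geq2),\qquad USp(2n),\qquad SU(3),$$
each in its defining representation.
\item If $N_0>0$, then $|Z_K|$ has moments of Gamma type if and only if $K$ is conjugate to the image of one of the following: a simple group in a representation whose highest weight is a root; $SO(n)$, $n\ge3$, acting on traceless symmetric matrices; $SU(3)$ acting on cubic forms.
\end{enumerate}
\end{thm}

Thus, up to one exception, the first list consists of the three symmetry types of Katz and Sarnak. There is no formula (\ref{gt}) for $SU(N)$ with $N\ge4$, for $E_6\subset U(27)$, or for $E_7\subset U(56)$.

Theorem \ref{thmirr} is a consequence of a statement about tori. Let $V$ be a real vector space of dimension $d\geq1$, $\Lambda\subset V$ a lattice, and $T=V/\Lambda$. Lebesgue measure is normalized so that $T$ has mass $1$. A \emph{configuration} $(R,m)$ is a finite set $R=-R\subset\Lambda^*\setminus\{0\}$ which spans $V^*$, together with real weights $m_\mu=m_{-\mu}>0$. If $R_+$ contains one element of each pair $\pm\mu$, we set
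\begin{equation}\label{f}
f(x)=\prod_{\mu\in R_+}|2\sin\pi\mu(x)|^{m_\mu}.
\end{equation}
A configuration is the \emph{direct sum} of the parts of a partition of $R$ if $V^*$ is the direct sum of their spans.

\begin{defn}\label{adm}
A configuration is \emph{admissible} if it is a direct sum of configurations linearly isomorphic to the following ones:
\begin{enumerate}
\item[(a)] an irreducible root system, possibly non-reduced, with weights invariant under its Weyl group;
\item[(b)] $A_2$, with three arbitrary weights;
\item[(c)] $C_2=\{\pm2e_1,\pm2e_2,\pm e_1\pm e_2\}$, with $m_{e_1+e_2}=m_{e_1-e_2}$;
\item[(d)] $A_n=\{e_i-e_j:0\le i\ne j\le n\}$, $n\ge3$, with one weight on the roots involving $e_0$ and another on the remaining roots;
\item[(e)] $C_n$, $n\ge3$, with weights proportional to
\begin{equation}\label{exc}
m_{2e_1}=3,\qquad m_{e_1\pm e_j}=2,\qquad m_{2e_j}=m_{e_i\pm e_j}=1\qquad(i,j\ge2).
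\end{equation}
\end{enumerate}
\end{defn}

The \emph{chambers} are the connected components of $\{x\in V:f(x)\neq0\}$. Our main result is the next theorem.

\begin{thm}\label{thmmain}
Let $(R,m)$ be a configuration, and let $X$ be a random point of $T$ whose density $g$ is a trigonometric polynomial. The following are equivalent:
\begin{enumerate}
\item $f(X)$ has moments of Gamma type;
\item the function $s\mapsto\int_Cf(x)^s\,\d x$ is the same for all chambers $C$;
\item $(R,m)$ is admissible.
\end{enumerate}
\end{thm}

By Weyl's integration formula, $|Z_K|$ has the law of such a variable $f(X)$. Here $T$ is a maximal torus of $K$, $R$ consists of the non-zero weights and their opposites, and $m_\mu$ is the sum of the multiplicities of $\mu$ and $-\mu$. Theorem \ref{thmmain} therefore settles the question for every closed connected $K$, irreducible or not.

\begin{rem}
For integers $m_\mu$ and $k$, the integral $\int_Tf^{2k}$ is the constant term of $\prod_{\mu\in R}(1-e^{\mu})^{km_\mu}$. If the ratio of two consecutive terms of this sequence is a rational function of $k$, Carlson's theorem gives (\ref{gt}), and so $R$ is a root system. In this sense Theorem \ref{thmmain} is a converse to Macdonald's identity.
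\end{rem}

The families (a)--(d) correspond to the classical evaluations of Macdonald-Opdam, Dixon, Watson and Morris, which are recalled in Section \ref{secmain}. For them, (2) holds because affine symmetries of $f$ permute the chambers transitively. In family (e) such symmetries do not suffice, and we have not found the resulting evaluation in the literature. We write $z!=\Gamma(1+z)$.

\begin{thm}\label{thmexc}
For the weights (\ref{exc}) on $C_n$ and $\Re k\ge0$,
\begin{equation}\label{newct}
\int_Tf(x)^{2k}\,\d x=\frac{((2n+4)k)!}{(3k)!^2}\prod_{l=2}^{n}\frac{(2lk)!}{k!\,((2l+1)k)!}.
\end{equation}
Equivalently, if $X$ is uniform on $T$ and $\mathbf e_l,\mathbf e_l'$ are standard exponential variables, all independent, then
$$f(X)^2\,(\mathbf e_1\mathbf e_1')^3\prod_{l=2}^n\mathbf e_l^{2l+1}\mathbf e_l'\ \stackrel{\mathrm{law}}{=}\ \mathbf e_1^{2n+4}\prod_{l=2}^n\mathbf e_l^{2l}.$$
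\end{thm}

The earlier work known to us on these integrals starts from a given configuration and evaluates it; see the survey \cite{FW}. Characterizations of finite Coxeter arrangements through their chambers are studied in \cite{EKR,CW}. Several of our tools come from elsewhere. The link between chamber integrals and critical points goes back to Aomoto \cite{Aom}, and the matrix $\B(q)$ below is a periodic version of Varchenko's \cite{Var}. Lemma \ref{pair} is a quadratic period relation in the spirit of \cite{CM}, and is akin to an identity of Pillai and Meng \cite{PM} for Cauchy variables. The relations (\ref{string}) are those which define Feigin's trigonometric $\vee$-systems \cite{Fei}. Attaching a Cartan matrix to each chamber is an idea from the theory of Weyl groupoids \cite{CH}.

The proofs are arranged in three sections:
\begin{itemize}
\item Section 2 shows that moments of Gamma type force $f$ to have the same distribution on all chambers;
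\item Section 3 shows that the configuration is then admissible;
\item Section 4 treats family (e) and completes the proofs of the three theorems.
\end{itemize}

\section{Moments of Gamma type and the distribution of $f$ on the chambers}

\subsection{Chamber integrals and their duals}
The zero set of $f$ is a periodic arrangement of hyperplanes, and the chambers are bounded. The \emph{weight} $m_H$ of a hyperplane $H$ is the sum of the $m_\mu$ over those $\mu\in R_+$ which take a constant integer value on $H$. Let $\dist(C,D)$ be the total weight of the hyperplanes separating two chambers, and put
$$\|y\|=\sum_{\mu\in R_+}m_\mu|\mu(y)|,\qquad \kappa=\int_Ve^{-\pi\|y\|}\,\d y,\qquad p_C(q)=\sum_Dq^{\dist(C,D)}.$$
We have $\dist(C,D+\lambda)=\|\lambda\|+O(1)$ for $\lambda\in\Lambda$. On a chamber $C$, the function $\log f$ has a negative definite Hessian and tends to $-\infty$ at the boundary. It has therefore a single critical point $x_C$, at which $f$ takes its maximum $M_C$.

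\begin{defn}
The configuration is \emph{balanced} if neither $M_C$ nor $p_C(q)$ depends on $C$.
\end{defn}

Let $\mathcal C$ be the finite set of chambers modulo $\Lambda$, and $\one\in\mathbb{C}^{\mathcal C}$ the vector with all entries $1$. Define real symmetric matrices by
$$\B_k(C,D)=\#\{\lambda\in\Lambda:\dist(C,D+\lambda)=k\},\qquad \B(q)=\sum_k\B_kq^k .$$
Here $k$ runs through a discrete subset of $[0,\infty)$, $\B_0$ is the identity, and $\B(q)\one=(p_C(q))_C$. For a trigonometric polynomial $g$, let
$$I_C^g(s)=\int_Cg(x)f(x)^s\,\d x,\qquad \Re s\ge0 .$$

The restriction of $\log f$ to $C$ extends to a holomorphic function $\log F_C$ on the set of $z\in V_{\mathbb C}$ such that each $\mu(z)$ either is non-real or has the same integer part as $\mu$ on $C$ and is not an integer. This set contains $x+\zeta V$ whenever $x\in C$ and $\zeta=e^{\i\varphi}$, $0<\varphi<\pi$. From $2\sin\pi w=\pm\i e^{\mp\i\pi w}(1-e^{\pm2\pi\i w})$ we get
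\begin{equation}\label{logF}
\log F_C(x+\zeta y)=-\i\pi\zeta\|y\|+O(1),
\end{equation}
locally uniformly in $x$ and $\varphi$. Uniformly in $\varphi\in(0,\pi)$, the imaginary part of the error is bounded and its real part is bounded above. Choose $\sigma_0\ge0$ such that $g(x+\i y)=O(e^{\pi\sigma_0\|y\|})$, and set
\begin{equation}\label{J}
J_C^g(s)=(\zeta/\i)^d\int_V(gF_C^s)(x+\zeta y)\,\d y,\qquad \Re\left(\i\zeta(s+\sigma_0)\right)>0 .
\end{equation}
By Cauchy's theorem this depends neither on $x\in C$ nor on $\zeta$ (for $\zeta$, use polar coordinates in $y$). So $J_C^g$ is holomorphic outside $[-\sigma_0,\infty)$. We regard $I^g$ and $J^g$ as vectors indexed by $\mathcal C$. When $g=1$ we omit it, and take $\sigma_0=0$.

\begin{lem}\label{rot}
\begin{enumerate}
\item For $\Re s\ge0$ and $\pm\Im s>0$,
\begin{equation}\label{conn}
J^g(s)=(\pm\i)^d\sum_ke^{\pm\i\pi ks}\,\B_kI^g(s).
\end{equation}
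\item $M_C^{-s}J^g_C(s)$ is bounded for $\Re s\le0$ and $|s|$ large.
\item $J_C(s)=O(|s|^{-d})$ as $s\to0$ with $\Re s\le0$, and $s^dJ_C(-s)\to\kappa$ as $s\downarrow0$. As $s\to+\infty$, both $M_C^{-s}I_C(s)$ and $M_C^{s}J_C(-s)$ are $O(s^{-d/2})$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\Re s\geq 0$, $\Im s<0$ and $\varphi\to0$. If $x+y$ lies in the chamber $D$, then $\log F_C(x+\zeta y)$ tends to $\log f(x+y)-\i\pi\dist(C,D)$. The integrand of (\ref{J}) is bounded by a constant times
$$\exp\left\{\pi\|y\|\left((\sigma_0+\Re s)\sin\varphi-|\Im s|\cos\varphi\right)\right\},$$
so dominated convergence gives (\ref{conn}). For $\Im s>0$, let $\varphi\to\pi$.

Taking $\varphi=\pi/4$ or $3\pi/4$ in (\ref{logF}) and (\ref{J}), we see that $J_C^g$ has exponential type in the two left quadrants, and that $J_C(s)=O(|s|^{-d})$ near $0$. For $|s|$ large, $M_C^{-s}J_C^g(s)$ is bounded on the imaginary axis by (\ref{conn}). It is bounded on the negative axis because
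\begin{equation}\label{cosh}
|F_C(x+\i y)|\ge f(x)\prod_{\mu\in R_+}(\cosh\pi\mu(y))^{m_\mu},
\end{equation}
which we use at $x=x_C$. The Phragm\'en-Lindel\"of principle gives (2). The limit at $0$ follows from the substitution $y\mapsto y/s$. The bounds at $+\infty$ follow from Laplace's method and (\ref{cosh}).
\end{proof}

We shall use a standard uniqueness principle.

\smallskip\noindent
(U) \emph{Let $h$ be continuous and polynomially bounded on the closed left or right half-plane with a disc about $0$ removed, and holomorphic inside. If $h(\i t)=O(e^{-ct})$ as $t\to+\infty$, for some $c>0$, then $h=0$.}
\smallskip

\noindent Indeed, otherwise $\log|h|$ would be integrable for harmonic measure, whose density is of order $t^{-2}$.

\subsection{A mean value identity}
By the formula $|2\sin\pi kt|=\prod_{j=1}^{k}|2\sin\pi(t+j/k)|$, we may write
\begin{equation}\label{gen}
f=\prod_j|2\sin\pi\ell_j|^{w_j},\qquad \ell_j=\lambda_j+t_j,\qquad \|y\|=\sum_jw_j|\lambda_j(y)|,
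\end{equation}
where $w_j>0$, $t_j\in\mathbb R$, the $\lambda_j$ are primitive in $\Lambda^*$ and span $V^*$, and the sets $\{\ell_j\in\Z\}$ are distinct. The next lemma holds for any function of the form (\ref{gen}), with $\zeta=\i$ in (\ref{J}). This will allow us to apply it on a hyperplane. For $s>0$ let
$$\langle g,h\rangle_s=\sum_{C\in\mathcal C}I_C^g(s)J_C^h(-s).$$
The integrals also converge when $g$ or $h$ is one of the functions $\cot\pi\ell_j$.

\begin{lem}\label{pair}
\begin{enumerate}
\item $\langle1,1\rangle_s=\kappa s^{-d}$, and $\langle g,1\rangle_s$ is a rational function of $s$ for each trigonometric polynomial $g$.
\item $\langle1,\cot\pi\ell_k\rangle_s=0$, and for $j\ne k$,
$$\langle\cot\pi\ell_j,\cot\pi\ell_k\rangle_s=-\int_V\sgn\lambda_j(y)\,\sgn\lambda_k(y)\,e^{-\pi s\|y\|}\,\d y .$$
\end{enumerate}
\end{lem}

\begin{proof}
We use the integration variable of $I_C^g$ as the base point of $J_C^h$. Put
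$$\epsilon_j=\sgn\lambda_j(y),\qquad z_j=e^{2\pi\i\epsilon_j\ell_j(x)},\qquad \rho_j=e^{-2\pi|\lambda_j(y)|}.$$
Then
\begin{equation}\label{mv}
\langle g,h\rangle_s=\int_V\d y\,e^{-\pi s\|y\|}\int_T\d x\,g(x)h(x+\i y)\prod_j\left(\frac{1-z_j}{1-\rho_jz_j}\right)^{sw_j}.
\end{equation}
Let us justify the use of Fubini's theorem. The integrand decays exponentially in $y$, as in (\ref{cosh}). Let $u_j$ be the distance from $\ell_j(x)$ to $\Z$. The choice $g=\cot\pi\ell_j$ creates the singularity $u_j^{sw_j-1}(u_j+|\lambda_j(y)|)^{-sw_j}$, and $h=\cot\pi\ell_k$ creates $(u_k+|\lambda_k(y)|)^{-1}$. Each is locally integrable in its two variables. For $j\ne k$, either these pairs of variables are independent coordinates, or $u_j$ and $u_k$ are never small together.

Fix a generic $y$. A non-constant monomial in the $z_j$ has a frequency which is positive on $y$, so its integral over $T$ is zero. Moreover
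$$\cot\pi\ell_j(x)=-\i\epsilon_j\frac{1+z_j}{1-z_j},\qquad \cot\pi\ell_k(x+\i y)=-\i\epsilon_k\frac{1+\rho_kz_k}{1-\rho_kz_k}.$$
When $g$ and $h$ are cotangents or $1$, the inner integral in (\ref{mv}) is thus the value of the integrand at $z=0$ (replace $z$ by $rz$ and let $r\uparrow1$, by dominated convergence). This gives the explicit formulas.

If $g$ is a character and $h=1$, only finitely many monomials contribute. On each cone where the $\epsilon_j$ are constant, the inner integral is then a polynomial in $s$ and the $\rho_j$. Cutting the cone into simplicial cones and integrating in $y$, we obtain a rational function of $s$.
\end{proof}

\subsection{Moments of Gamma type imply balance}

\begin{prop}\label{gtbal}
If $f(X)$ has moments of Gamma type, then the configuration is balanced.
\end{prop}

\begin{proof}
Let $Z(s)=\one\cdot I^g(s)$, which is given by (\ref{gt}), and let $M=\max f$. Since $g>0$ almost everywhere, $Z(s)^{1/s}\to M$ as $s\to+\infty$. Stirling's formula forces
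\begin{equation}\label{stir}
\sum_j\varepsilon_ja_j=0,\qquad D\prod_ja_j^{\varepsilon_ja_j}=M,
\end{equation}
and then shows that $M^{-s}Z(s)$ is holomorphic and bounded for $|\arg s|\le3\pi/4$ and $|s|$ large.

\emph{The maxima.} The function $M^{-s}Z(s)$ is the Laplace transform of $\log(M/f(X))$. In the inversion formula we may bend the ends of the contour into the directions $\pm3\pi/4$. Hence $\mathbb P(f(X)>t)$ is real analytic for $0<t<M$. This probability is the sum over $\mathcal C$ of the functions $\int_{C\cap\{f>t\}}g$. Polar coordinates about $x_C$ show that such a function is analytic on $(0,M_C)$. It is positive there, and zero for $t\geq M_C$. If some $M_C$ were less than $M$, the sum of the terms having this same maximum would be analytic near $M_C$, positive on its left and zero on its right. So $M_C=M$ for all $C$.

\emph{The series $p_C$.} Let $\mathcal N=\{u\in\mathbb C^{\mathcal C}:u\cdot I^g\equiv0\}$. We first observe that if an absolutely convergent series with discrete exponents satisfies
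\begin{equation}\label{ser}
\sum_ke^{-\pi kt}\,u_k\cdot I^g(\i t)=0\qquad\text{for large }t,
\end{equation}
then every $u_k$ lies in $\mathcal N$. Indeed, the first non-zero function $u_k\cdot I^g(\i t)$ would decay exponentially, contrary to (U).

Let $u\in\mathcal N$. By (\ref{conn}), $u\cdot J^g(\i t)$ decays exponentially, so $u\cdot J^g=0$ by (U) and Lemma \ref{rot}. Now (\ref{conn}) is a relation (\ref{ser}), and $\B_ku\in\mathcal N$. Thus $\mathcal N$ and its orthogonal complement are stable under all the $\B_k$.

Next, by the reflection formula and (\ref{stir}), the function
$$\widetilde J(s)=\i^dZ(s)\prod_j\left(1-e^{2\pi\i(a_js+b_j)}\right)^{\varepsilon_j}$$
is a constant multiple of $D^s\prod_j\Gamma(1-b_j-a_js)^{-\varepsilon_j}$. So $M^{-s}\widetilde J(s)$ is polynomially bounded for $\Re s\le0$ and $|s|$ large. The difference $\widetilde J-\one\cdot J^g$ decays exponentially on the positive imaginary axis, and so it vanishes by (U). Expand the product in $\widetilde J$ as $\sum_kp_ke^{\i\pi ks}$ and compare with (\ref{conn}). We obtain $\B_k\one-p_k\one\in\mathcal N$ for every $k$.

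Let $v$ be the orthogonal projection of $\one$ on $\mathcal N^\perp$. Then $\B_kv=p_kv$. Since $\one\notin\mathcal N$, we have $\one\cdot v=|v|^2>0$. As $t\downarrow0$, every entry of $t^d\B(e^{-\pi t})$ tends to $\kappa$, by comparison with a Riemann sum. The vectors $t^d\B(e^{-\pi t})v$ are proportional to $v$, and tend to $\kappa|v|^2\one$. Hence $v$ is proportional to $\one$, so $\B_k\one=p_k\one$, and $p_C$ does not depend on $C$.
\end{proof}

\subsection{Balance and equality in law}

\begin{prop}\label{equal}
The configuration is balanced if and only if $I_C$ does not depend on $C$. In that case $J_C$ does not depend on $C$ either.
\end{prop}

\begin{proof}
If the $I_C$ coincide, so do the $M_C$. For $g=1$ the space $\mathcal N$ is then $\one^\perp$. Its stability under the $\B_k$ used only the equality of the maxima. So $\one$ is an eigenvector of each $\B_k$, and the configuration is balanced.

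Conversely, assume that it is balanced, with $p_C=p$. Let
$$h(s)=s^d\,(\one\cdot I(s))\,(\one\cdot J(-s)),\qquad \Re s\ge0,\ s\neq0 .$$
By (\ref{conn}), for $t>0$,
$$h(\i t)=h(-\i t)=t^dp(e^{-\pi t})\,|\one\cdot I(\i t)|^2 .$$
So $h$ extends to an even holomorphic function on $\mathbb C\setminus\{0\}$. By Lemma \ref{rot} and the equality of the maxima, this function is bounded near $0$, has polynomial growth, and is bounded on the real axis. It is therefore constant, equal to $h(0+)=\kappa|\mathcal C|$.

On the other hand, continuing $\langle1,1\rangle_s=\kappa s^{-d}$ to $s=\i t$ gives
$$t^d\,I(\i t)\cdot\B(e^{-\pi t})\overline{I(\i t)}=\kappa .$$
As $t\to\infty$, $\B(e^{-\pi t})$ and $p(e^{-\pi t})$ tend exponentially fast to the identity and to $1$. Comparing the two identities, we find that
$$\sum_{C\in\mathcal C}\left|I_C(\i t)-\frac{\one\cdot I(\i t)}{|\mathcal C|}\right|^2=|I(\i t)|^2-\frac{|\one\cdot I(\i t)|^2}{|\mathcal C|}$$
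decays exponentially. By (U) the $I_C$ coincide, and by (\ref{conn}) so do the $J_C$.
\end{proof}

\section{The classification of balanced configurations}

In this section we prove:

\begin{prop}\label{class}
A balanced configuration is admissible.
\end{prop}

The quantities $M_C$ and $p_C$ are multiplicative under direct sums. We may therefore assume that $(R,m)$ is balanced and is not a direct sum. We give $V$ the inner product $\sum_{\mu\in R_+}m_\mu\mu(x)\mu(y)$, and $V^*$ the dual one.

\subsection{Relations along strings}

\begin{lem}\label{lemstring}
If $\alpha,\beta\in R$ are not proportional, then
\begin{equation}\label{string}
\sum_{\mu\in R\cap(\beta+\Z\alpha)}m_\mu\,(\mu,\alpha)=0 .
\end{equation}
If $H$ is a hyperplane of the arrangement and $\nu$ a vector transversal to it, then
\begin{equation}\label{para}
\sum m_\mu\,\mu(\nu)\cot\pi\mu(H)=0,
\end{equation}
the sum being over those $\mu\in R_+$ which take a constant non-integer value on $H$.
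\end{lem}

\begin{proof}
\emph{Step 1: a residue.} Let $H=\{\ell=0\}$, where $\ell$ has a primitive linear part, and let $H_0$ be the parallel hyperplane through $0$. Write $f=|2\sin\pi\ell|^{m_H}f_H$ and $\sigma=2/m_H$. Let $C_+$, $C_-$ be chambers sharing a facet in $H$, and let $x$ be an interior point of this facet. The functions $F_{C_\pm}^{-\sigma}$ are both restrictions of the meromorphic function $(2\sin\pi\ell)^{-2}F_H^{-\sigma}$, where $F_H$ is the continuation of $f_H$ from the facet. By the residue theorem in the direction $\nu$, the equality $J_{C_+}(-\sigma)=J_{C_-}(-\sigma)$ becomes
\begin{equation}\label{res}
\int_{H_0}(uF_H^{-\sigma})(x+\i y)\,\d y=0,\qquad u=\partial_\nu\log f_H .
\end{equation}
This holds for every facet in $H$ and every transversal $\nu$. If $d=1$ it is (\ref{para}), and nothing else has to be proved. Assume $d\ge2$.

On $H$, the function $f_H$ is a constant times a product of the form (\ref{gen}), whose notation we now use. We have
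$$u|_H=u_0+\pi\sum_jw_jb_j\cot\pi\ell_j ,$$
where $u_0/\pi$ is the sum in (\ref{para}) and the second term collects the $\mu$ which are not constant on $H$. Adding $\tau\in H_0$ to $\nu$ adds $\lambda_j(\tau)$ to $b_j$. By (\ref{res}), $\langle g,u\rangle_\sigma=0$ for every $g$, the pairing being that of $H$. Taking $g=1$ in Lemma \ref{pair} gives $u_0=0$, which is (\ref{para}).

\emph{Step 2: for a suitable $\nu$, all the $b_j$ vanish.} Put $W_j=\pi\sigma w_j$, $L=\sum W_j|\lambda_j|$ and $\phi=\sum W_jb_j\sgn\lambda_j$. Fix $j$ and choose $\tau\in H_0$ with $\lambda_j(\tau)=b_j$. For the vector $\nu-\tau$ the coefficient of $\cot\pi\ell_j$ is zero, so Lemma \ref{pair} applies with $g=\cot\pi\ell_j$. Together with an integration by parts, it gives
$$\int_{H_0}\phi\,\sgn\lambda_j\,e^{-L}=\int_{H_0}(\partial_\tau L)\sgn\lambda_j\,e^{-L}=2b_j\int_{H_0}\delta(\lambda_j)\,e^{-L},$$
where $\delta$ is the Dirac mass. Multiplying by $W_jb_j$ and summing, we get $\Psi''(0)=0$ for the even $C^2$ function
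$$\Psi(\eta)=\int_{H_0}\exp\Big(-\sum_jW_j|\lambda_j(y)+\eta b_j|\Big)\,\d y .$$
Now $e^{-W|t|}$ is a mixture of the functions $e^{-\xi t^2}$, $\xi>0$. After the Gaussian integration in $y$,
$$\Psi(\eta)=\int e^{-\eta^2Q(\xi)}\,\varrho(\d\xi),\qquad Q(\xi)=\min_{\tau\in H_0}\sum_j\xi_j\left(b_j+\lambda_j(\tau)\right)^2,$$
for a non-zero finite positive measure $\varrho$ on vectors $\xi$ with positive entries. By Fatou's lemma, $\Psi''(0)=0$ forces $Q(\xi)=0$ for some $\xi$. Hence there is a transversal $\nu$ such that
\begin{equation}\label{locus}
\sum_{\mu\in R_+,\ \mu|_{H_0}\ne0}m_\mu\,\mu(\nu)\cot\pi\mu(x)=0\qquad\text{on }H .
\end{equation}

\emph{Step 3: this $\nu$ is normal to $H$.} Replace $x$ by $x+\i ty$, with $y\in H_0$ generic, and let $t\to\infty$. We get $\sum m_\mu\mu(\nu)\sgn\mu(y)=0$. If two solutions of this relation differ by $\tau\in H_0$, then taking $y$ close to $\tau$ gives $\|\tau\|=0$. So the direction of $\nu$ is the same for all hyperplanes parallel to $H$. For the hyperplane $H_0$, put $x=ty$ in (\ref{locus}). The coefficient of $t$ gives $\sum m_\mu\mu(\nu)\mu(y)=0$ for $y\in H_0$, as claimed.

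\emph{Step 4.} Let $\alpha\in R$. Relation (\ref{locus}), with $(\mu,\alpha)$ in place of $\mu(\nu)$, holds on the whole group $\{\alpha\in\Z\}$. Choose a generic $y\in\ker\alpha$, and choose $R_+$ so that $\mu(y)\geq0$. Replace $x$ by $x+\i y$ and expand
$$\cot\pi\mu=-\i\Big(1+2\sum_{k\ge1}e^{2\pi\i k\mu}\Big).$$
Two characters agree on $\{\alpha\in\Z\}$ exactly when their frequencies differ by an element of $\Z\alpha$. If (\ref{string}) failed, choose a failing class $\beta+\Z\alpha$ with $\beta(y)>0$ minimal. The corresponding character would have a non-zero coefficient in the expansion, which is absurd.
\end{proof}

\subsection{The chambers are simplices}
An \emph{affine root} is a function $\mu+k$ with $\mu\in R$ and $k\in\Z$. Inner products of affine functions are those of their linear parts. Since the weights are positive, (\ref{string}) implies:

\smallskip\noindent
($*$) \emph{If $a,b$ are non-parallel affine roots and $(a,b)>0$, there is an integer $k\ge1$ such that $b-ka$ is an affine root and $(a,b-ka)<0$.}
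\smallskip

For a wall $H_i$ of a chamber $C$, the affine roots vanishing on $H_i$ generate a cyclic group. We denote by $a_i$ the generator which is positive on $C$.

\begin{lem}\label{cross}
Distinct walls of $C$ satisfy $(a_i,a_j)\le0$. Suppose that $H_i$ and $H_j$ meet along a face of $C$ of codimension $2$. Let $C'$ be the neighbour of $C$ across $H_i$, and let $a_j'$ correspond to the other wall of $C'$ through that face. Then
$$a_j'=a_j+c_{ij}a_i$$
for an integer $c_{ij}\ge0$. We have $c_{ij}=0$ if and only if $(a_i,a_j)=0$, and if and only if the face lies on just two hyperplanes.
\end{lem}

\begin{proof}
No affine root has the form $ta_i+t'a_j$ with $tt'<0$, since such a function changes sign on $C$. With ($*$), this gives $(a_i,a_j)\le0$ for non-parallel walls. For parallel walls the inequality is clear.

Let $b=ta_i+t'a_j$ be an affine root with $t,t'>0$. As $(b,b)>0$, we have, say, $(b,a_i)>0$. By ($*$) we can subtract from $b$ a positive integer multiple of $a_i$ and obtain an affine root, whose coefficients are again non-negative. Repeating this, we reach an affine root vanishing on $H_i$ or $H_j$. So $a_i,a_j$ is a basis of the lattice generated by the affine roots vanishing on $H_i\cap H_j$. The same is true of $a_i,a_j'$. Since $a_j'$ is positive on $C$, the formula follows.

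The equality $c_{ij}=0$ means that $H_j$ is also a wall of $C'$, that is, that only two hyperplanes contain the face. In that case the first assertion, applied to $C$ and $C'$, gives $(a_i,a_j)=0$. If $(a_i,a_j)=0$ and $c_{ij}>0$, then ($*$), applied to positive multiples of $a_i$ and $a_j'$, gives an affine root $ta_i+t'a_j$ with $t<0<t'$. This is impossible.
\end{proof}

A bounded polytope whose inner normals have non-positive inner products is an orthogonal product of simplices. The factors correspond to the connected components of the graph which joins non-orthogonal walls \cite{Cox}. Each chamber thus defines an orthogonal decomposition of $V^*$.

This decomposition does not change when we cross $H_i$. Indeed, every wall not parallel to $H_i$ meets it along a face of codimension $2$, so Lemma \ref{cross} describes all such walls of $C'$. The walls of the other factors are unchanged, and the remaining walls span the same subspace as before. Suppose that this subspace has dimension $e\ge2$. Then some $c_{ij}$ is positive, so $H_i$ does not belong to a one-dimensional factor of $C'$, and $C'$ has no second wall parallel to $H_i$. There are thus $e+1$ remaining walls, and they form a single simplex.

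Each $\mu\in R$ is normal to a wall of some chamber, and so lies in one of the summands. Since $R$ is not a direct sum, \emph{all chambers are simplices}.

\subsection{The arrangement is that of an affine Weyl group}
We now use the equality of the volumes $I_C(0)$.

\begin{lem}\label{weyl}
There is a reduced irreducible root system $\Phi\subset V^*$ such that the hyperplanes of the arrangement are the $\{\alpha=k\}$, $\alpha\in\Phi$, $k\in\Z$. Moreover $\Phi\subset R\subset\Phi\cup\frac12\Phi$.
\end{lem}

The reflections of $\Phi$ need not be orthogonal for our inner product.

\begin{proof}
For $d=1$ the first assertion says that the chambers have equal lengths. Let $d\ge2$. Number the walls of $C$ from $0$ to $d$, and carry the numbering to the neighbour $C'$ across $H_i$, with $a_i'=-a_i$. There are $n_j>0$ with $\sum n_ja_j=1$. For $C'$ the coefficients are $n_j'=n_j$ if $j\ne i$, and $n_i'=\sum_{j\ne i}c_{ij}n_j-n_i$. At the two vertices opposite to the common facet, $|a_i|$ equals $1/n_i$ and $1/n_i'$. Equality of volumes gives $n_i'=n_i$, that is,
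\begin{equation}\label{null}
2n_i=\sum_{j\ne i}c_{ij}n_j .
\end{equation}
The matrix with diagonal entries $2$ and other entries $-c_{ij}$ is an indecomposable generalized Cartan matrix with a positive null vector. It is therefore of affine type \cite[Ch.~4]{Kac}. We call an edge $ij$ of its diagram simple if $c_{ij}=c_{ji}=1$. From the list of affine diagrams we need three facts: $c_{ij}c_{ji}\le3$ when $d\geq2$; there is no triangle when $d\ge3$; a node of degree at least $3$ carries at most one non-simple edge.

We claim that the numbers $c'_{jk}$ attached to $C'$ equal the $c_{jk}$. Clearly $c'_{ij}=c_{ij}$.

To treat $c_{ji}$, go around the face $H_i\cap H_j$, which lies on $h$ hyperplanes, say. Let $b_l$ be the function attached to the $l$-th wall crossed, in the chamber being left. Then $b_{l+h}=-b_l$ and $b_{l-1}+b_{l+1}=t_lb_l$, where $t_lt_{l+1}\le3$ and $c_{ji},c_{ij},c'_{ji}$ are three consecutive terms of $(t_l)$. If $h=2$, all the $t_l$ vanish. Otherwise they are positive. If the pattern $1,1$ occurs, the recursion gives $h=3$ and all $t_l=1$. If not, every second term is $1$. The pattern $1,2,1$ then gives $h=4$ and the sequence $1,2,1,2$, and in its absence the sequence alternates between $1$ and $3$. In all cases $c'_{ji}=c_{ji}$. When $d=2$, the remaining entries are determined by (\ref{null}).

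Let $d\ge3$, and let $j,k$ be distinct and different from $i$. If $j$ is not adjacent to $i$, crossing the walls $i,j$ or the walls $j,i$ leads to the same chamber. In its $k$-th function, the coefficient of $a_j$ is $c'_{jk}$ along the first route and $c_{jk}$ along the second. So these are equal. Since there are no triangles, it follows that $C$ and $C'$ have the same underlying graph. It remains to treat a path $i,j,k$ in this graph.
\begin{itemize}
\item If the edge $ij$ is simple, the routes $i,j,i$ and $j,i,j$ lead to the same chamber. They give for its $k$-th function $a_k+c'_{jk}(a_i+a_j)$ and $a_k+c_{jk}a_j+ta_i$, for some $t$. So $c'_{jk}=c_{jk}$.
\item If $ij$ is not simple and $j$ has degree $2$, then $c_{jk}$ is determined by (\ref{null}).
\item If $ij$ is not simple and $j$ has larger degree, then $c_{jk}=c'_{jk}=1$.
\end{itemize}
This proves the claim.

Define affine maps $s_i$ by $a_i\circ s_i=-a_i$ and $a_j\circ s_i=a_j+c_{ij}a_i$, which is consistent by (\ref{null}). They are the simple reflections of an irreducible affine Weyl group $W$ with alcove $C$ \cite[Ch.~6]{Kac}. By the claim and induction along galleries, the chambers are exactly the alcoves $wC$. Each hyperplane is parallel to one through $0$, so $0$ is a special point. The root system $\Phi$ is then given by \cite[VI.2.5]{Bou}.

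Finally let $\alpha\in\Phi$. A positive multiple of $\alpha$ lying in $R$ has the form $\alpha/k$, with $k$ an integer. The value $k=1$ occurs because $\{\alpha=1\}$ belongs to the arrangement. On this hyperplane (\ref{para}) reads
$$\sum_{k\ge2}k^{-1}m_{\alpha/k}\cot(\pi/k)=0,$$
where $m_\mu=0$ for $\mu\notin R$. So no $k\ge3$ occurs.
\end{proof}

\subsection{The weights, and the proof of Proposition \ref{class}}
The hyperplanes $\{\alpha=0\}$ and $\{\alpha=1\}$ have weights $m_\alpha+m_{\alpha/2}$ and $m_\alpha$. They are conjugate under $W$ unless $\alpha$ is a long root of $C_n$, $n\geq1$. So if $H\mapsto m_H$ is $W$-invariant, we are in case (a). This always happens for $d=1$. From now on we assume that $m_H$ is not invariant.

\subsubsection{Reduction to the types $A$ and $C$}
Let $m^0_H$ be the minimum of $m$ on the $W$-orbit of $H$. Let $b$ be the least value of $m_H^0$ among the hyperplanes with $m_H>m_H^0$. Call $H$ \emph{heavy} if $m_H>m_H^0=b$. Heavy hyperplanes exist, and no orbit consists entirely of them.

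Consider the chambers within distance $b$ of $C$. When $m^0$ is replaced by $m$, those which are lost are exactly the neighbours of $C$ across heavy walls. The series $p_C$ is independent of $C$ for both weights, so \emph{all chambers have the same number of heavy walls}.

Suppose that a leaf $i$ of the Coxeter diagram of $W$ is attached to $j$ by a simple edge. Crossing the wall $i$ changes only the wall $j$. Hence, of the three hyperplanes through $H_i\cap H_j$, the two different from $H_i$ are both heavy or both not heavy. Applying this also in the chamber across $H_j$, we see that all three behave alike. The heaviness of the wall $i$ is therefore preserved by every crossing, and its orbit contains no heavy hyperplane.

This disposes of all orbits for $\Phi$ of type $D_n$, $E_n$ or $F_4$. For $B_n$ with $n\ge3$, and for $G_2$, one orbit is left. It supplies exactly one wall of each chamber, so it contains no heavy hyperplane either. We conclude that $\Phi$ is $A_n$ or $C_n$, with $n\ge2$.

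Suppose that $\alpha\in\Phi$ and $\alpha/2\in R$. Choose $\beta\in\Phi$, not proportional to $\alpha$, with $(\alpha,\beta)>0$. By ($*$), $\alpha-2k\beta\in\Phi\cup2\Phi$ for some $k\ge1$. In these two types, this is possible only if $\alpha$ is a long root of $C_n$.

We shall use the following observation. Let $h_{ij}=h_{ji}$, and suppose that the sum of $h$ over neighbouring pairs is the same for all cyclic orders of the indices. Reversing an arc shows that
\begin{equation}\label{four}
h_{ij}+h_{kl}=h_{ik}+h_{jl}\qquad\text{for distinct }i,j,k,l .
\end{equation}
We shall take for $h$ the indicator of the smallest weight. The number of walls of smallest weight is the first non-constant coefficient of $p_C$, so it does not depend on $C$.

\subsubsection{Type $A_n$}
For $n=2$ we are in case (b). Let $n\ge3$, $m_{ij}=m_{e_i-e_j}$ and $\alpha=e_i-e_j$. For distinct indices, (\ref{string}) gives
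$$(\alpha,e_k-e_l)=0,\qquad m_{ik}(\alpha,e_i-e_k)+m_{jk}(\alpha,e_j-e_k)=0 .$$
So $m_{ik}/m_{jk}$ does not depend on $k$, and $m_{ij}=c_ic_j$ for some positive numbers, which we order as $c_0\le\dots\le c_n$. The walls of a chamber correspond to the neighbouring pairs of a cyclic order of $0,\dots,n$, and all cyclic orders occur. By (\ref{four}), $h_{0n}+h_{1,n-1}\ge h_{01}=1$. Hence $c_1=c_n$ or $c_0=c_{n-1}$, which is case (d).

\subsubsection{Type $C_n$}
Here $R$ consists of the $\pm e_i\pm e_j$, the $\pm2e_i$, and possibly some $\pm e_i$. Taking $\alpha=2e_i$ in (\ref{string}) gives $(e_i,e_j)=0$ and $m_{e_i+e_j}=m_{e_i-e_j}=:m_{ij}$. Let $c_i$ be proportional to $1/(e_i,e_i)$. Taking $\alpha=e_i-e_j$ gives
$$\frac{m_{il}}{c_i}=\frac{m_{jl}}{c_j},\qquad \frac{m_{e_i}}{c_i}=\frac{m_{e_j}}{c_j},\qquad \frac{2m_{2e_i}+m_{ij}}{c_i}=\frac{2m_{2e_j}+m_{ij}}{c_j}.$$
After rescaling the $c_i$, there are thus constants $k,k'$ such that
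$$m_{ij}=c_ic_j,\qquad m_{2e_i}=c_i(k+c_i/2),\qquad m_{e_i}=k'c_i .$$
We may assume that $c_1\le\dots\le c_n$. Since $m$ is not invariant, $c_1<c_n$. Each ordering of the coordinates $x_i=e_i(x)$ in $(0,\frac12)$ is a chamber.

Let $C=\{0<x_1<\dots<x_n<\frac12\}$. The map $x_i\mapsto\frac12-x_i$ sends $C$ to another chamber, and preserves the factors of $f$ other than those of the $e_i$. The integrals of $\log f$ over these two chambers agree, by Proposition \ref{equal}. Therefore
$$k'\sum_ic_i\int_C\log\tan\pi x_i\,\d x=0 .$$
The integrals here increase strictly with $i$ and add up to $0$, so the sum is positive. Hence $k'=0$ and $R=C_n$. For $n=2$ this is case (c).

Let $n\ge3$. Introduce an index $*$, and give the pair $*i$ the weight $m_{2e_i}$, which increases strictly with $c_i$. The weights of the walls of a chamber are those of the neighbouring pairs in a cyclic order of $*,1,\dots,n$. Since $h_{2n}=h_{*n}=0$, (\ref{four}) gives $h_{*1}=h_{12}$. One of these two pairs has the smallest weight, so
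\begin{equation}\label{minw}
m_{2e_1}=c_1c_2 .
\end{equation}
Also $h_{*,n-1}+h_{1n}\ge h_{*1}=1$, so that $c_1=c_{n-1}$ or $c_2=c_n$. After scaling $m$, all the $c_i$ equal $1$ except one, which equals $c\ne1$. We call the corresponding coordinate, and the hyperplanes involving it, \emph{special}. The others are \emph{ordinary}. Let $C$ and $C'$ be orderings in which the special coordinate comes first and second respectively.

Suppose that $c<1$. By (\ref{minw}), $k=1-c/2$. All special hyperplanes have weight $c$, while the ordinary weights are $m_{ij}=1$ and $m_{2e_j}=(3-c)/2>1$. Moving the special coordinate alone gives two chambers at each distance $c,2c,\dots$, whether we start from $C$ or from $C'$. The only other chambers within distance $1$ lie across a wall between two ordinary coordinates. There are $n-2$ of these for $C$ and $n-3$ for $C'$, which contradicts $p_C=p_{C'}$.

So $c>1$, and (\ref{minw}) gives $k=\frac12$. The ordinary hyperplanes have weight $1$, and the special ones have weight $c$ or $c(c+1)/2$. If $c<2$, there is one chamber at distance $c$ from $C$, and there are two at distance $c$ from $C'$. If $c>2$, the chambers at distance $2$ correspond to the elements of length $2$ in the group generated by the reflections in the ordinary walls. This group has type $C_{n-1}$ for $C$ and type $A_1\times C_{n-2}$ for $C'$, so the counts differ by one. Hence $c=2$, which gives the weights (\ref{exc}). Proposition \ref{class} is proved. \qed

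\section{The family (e), and proofs of Theorems \ref{thmirr}, \ref{thmmain} and \ref{thmexc}}

We first show that the weights (\ref{exc}) are balanced. Up to symmetries of $f$, a chamber is an ordering of the coordinates in $(0,\frac12)$. It is determined by the numbers $i$ and $j$ of ordinary coordinates to the left and to the right of the special coordinate $x_1$, where $i+j=n-1$.

\subsection{The maxima and Legendre polynomials}

\begin{lem}\label{excM}
For the weights (\ref{exc}), $M_C$ does not depend on $C$.
\end{lem}

\begin{proof}
Let $\xi=\cos2\pi x_1$, $t_j=\cos2\pi x_j$ for $j\ge2$, and $Q(t)=\prod_j(t-t_j)$. We write $\doteq$ for equality of absolute values up to a factor depending only on $n$. Then
\begin{equation}\label{f2}
f^2\doteq(1-\xi^2)^3\,Q(1)Q(-1)\,Q(\xi)^4\prod_jQ'(t_j),
\end{equation}
and the critical point equations are
\begin{equation}\label{crit}
\frac{Q''(t_j)}{Q'(t_j)}+\frac4{t_j-\xi}=\frac{2t_j}{1-t_j^2},\qquad \frac{2Q'(\xi)}{Q(\xi)}=\frac{3\xi}{1-\xi^2}.
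\end{equation}

Let $P$ be the Legendre polynomial of degree $n+1$, so that $((1-t^2)P')'=-\lambda P$ with $\lambda=(n+1)(n+2)$. Call the $n+2$ zeros of $(1-t^2)P'$ \emph{nodes}. Take for $\xi$ any of the $n$ zeros of $P'$, and put
$$S(t)=(t-\xi)P(t)+\lambda^{-1}(1-t^2)P'(t).$$
Then $S(\xi)=0$ and $S'=(t-\xi)P'$. So $S$ is a multiple of $(t-\xi)^3Q(t)$ for a monic $Q$ of degree $n-1$, with a factor independent of $\xi$. At a node $\eta$ we have $S(\eta)=(\eta-\xi)P(\eta)$, and $P$ alternates in sign along the nodes. Hence $Q$ has one zero $t_j$ in each interval between consecutive nodes which does not end at $\xi$. As $\xi$ varies, we obtain a point in each type of chamber.

These points satisfy (\ref{crit}). At $t=t_j$, Legendre's equation and $S(t_j)=0$ give
$$\frac{Q''}{Q'}+\frac6{t-\xi}=\frac{S''}{S'}=\frac1{t-\xi}+\frac{P''}{P'}=\frac2{t-\xi}+\frac{2t}{1-t^2}.$$
At $t=\xi$, the Taylor expansion of $S'$ and the derivative of Legendre's equation give $4Q'/(3Q)=P'''/(2P'')=2\xi/(1-\xi^2)$.

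It remains to evaluate (\ref{f2}). Let $P_1=P'/(t-\xi)$. Then $P_1(\xi)\doteq Q(\xi)$ and $P_1(t_j)\doteq(t_j-\xi)Q'(t_j)$. By the symmetry of the resultant,
$$\prod_{P_1(\eta)=0}S(\eta)\doteq P_1(\xi)^3\prod_jP_1(t_j)\doteq Q(\xi)^4\prod_jQ'(t_j).$$
Therefore, with products over the nodes,
$$f^2\doteq\prod_{\eta\ne\xi}S(\eta)=\prod_{\eta\ne\xi}(\eta-\xi)P(\eta)\doteq\prod_\eta P(\eta),$$
since $\prod_{\eta\ne\xi}(\eta-\xi)\doteq((1-t^2)P')'(\xi)\doteq P(\xi)$. This does not depend on $\xi$.
\end{proof}

\subsection{The series $p_C$}

\begin{lem}\label{excP}
For the weights (\ref{exc}) and every chamber $C$,
\begin{equation}\label{p}
p_C(q)=\frac{1-q^{2n+4}}{(1-q^3)^2}\prod_{l=2}^n\frac{1-q^{2l}}{(1-q)(1-q^{2l+1})}.
\end{equation}
\end{lem}

\begin{proof}
\emph{Step 1: weightings.} For a finite arrangement with positive integer weights, there is a unique function $w$ from the chambers to $\Z[[q]]$ such that
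\begin{equation}\label{w}
\sum_Cq^{\dist(D,C)}w(C)=1\qquad\text{for all }D .
\end{equation}
This is the weighting of the theory of magnitude \cite{Lei,Koi}. It is multiplicative under products. For a reflection arrangement with weights $1$, it is the inverse of the Poincar\'e polynomial.

For a face $F$ of $C$, let $w_F(C)$ be the weighting of the arrangement of hyperplanes containing $F$, evaluated on the chamber containing $C$. Among the chambers having $F$ as a face there is one, $FD$, nearest to $D$, and $\dist(D,C)=\dist(D,FD)+\dist(FD,C)$. Hence
$$\sum_{C:\,F\subset\overline C}q^{\dist(D,C)}w_F(C)=q^{\dist(D,FD)}.$$
We have $FD=C$ exactly when $F$ is a face of $C$ lying in no wall which separates $C$ from $D$. Take the alternating sum over these faces. If $C$ is a simplicial cone it vanishes unless $C=-D$, and if $C$ is a simplex it vanishes unless $C=D$. So, in a central simplicial arrangement of total weight $L$,
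\begin{equation}\label{witt}
\sum_{F}(-1)^{\codim F}w_F(C)=q^Lw(C).
\end{equation}
In our periodic arrangement, the same argument shows that the function
$$w(C)=\sum_F(-1)^{\dim F}w_F(C)$$
satisfies (\ref{w}). We shall prove that this function is constant. It will follow that $p_C=1/w$.

\emph{Step 2: generating functions.} A face of an ordering groups the coordinates into a block at $0$, a block at $\frac12$ (both possibly empty), and $\dim F$ free blocks. The end blocks carry arrangements of type $C$, and the free blocks arrangements of type $A$. Mark each ordinary coordinate by $x/(1-q)$ or $y/(1-q)$, according as it lies to the left or to the right of the special one. We use the notation $(x;q)_k=\prod_{l=0}^{k-1}(1-xq^l)$. The weightings of ordinary free blocks and ordinary end blocks have the generating functions
$$\sa(x)=\sum_{k\geq0}\frac{x^k}{(q;q)_k}=\frac1{(x;q)_\infty},\qquad \scc(x)=\sum_{k\geq0}\frac{x^k}{(q^2;q^2)_k}=\frac1{(x;q^2)_\infty}.$$
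A sequence of ordinary free blocks, each counted with a sign, contributes $1/\sa$. Put $\sr=\scc/\sa$, so that $\sr(x)=1/\scc(qx)$.

Let $\mathcal U(x,y)$ and $\mathcal V(x,y)$ be the generating functions for a free block and for a block at $0$ which contain the special coordinate. Then $w(C)$ has the generating function
\begin{equation}\label{W}
\mathcal W=\mathcal V(x,y)\sr(y)+\mathcal V(y,x)\sr(x)-\sr(x)\sr(y)\,\mathcal U(x,y).
\end{equation}
With $l$ ordinary coordinates, the two special blocks have total weights $l(l+3)/2$ and $(l+1)(l+3)$. Denoting homogeneous components by a subscript, (\ref{witt}) becomes
\begin{equation}\label{rec}
\begin{split}
\frac{\mathcal U}{\sa(x)\sa(y)}&=\sum_l(-1)^lq^{l(l+3)/2}\,\mathcal U_l,\\
\frac{\mathcal V-\sr(x)\mathcal U}{\sa(y)}&=\sum_l(-1)^{l+1}q^{(l+1)(l+3)}\,\mathcal V_l .
\end{split}
\end{equation}
Together with $\mathcal U_0=1$, these equations determine $\mathcal U$ and $\mathcal V$ degree by degree.

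\emph{Step 3: solution of (\ref{rec}).} For $\phi=\sum_{k\ge0}\phi_kx^k$ define
\begin{align*}
\mathsf U\phi&=\sum_{i,j\ge0}\phi_{i+j+3}(1-q^{j+1})(1-q^{i+1})x^iy^j,\\
\mathsf V\phi&=\sum_{i,j\ge0}\phi_{i+j+3}(1-q^{j+1})(1-q^{2i+j+4})x^iy^j .
\end{align*}
We claim that $\mathcal U=\theta\,\mathsf U\sa$ and $\mathcal V=\theta\,\mathsf V\scc$, where $\theta=(1+q)(1-q^3)$. The constant term of $\mathcal U$ is correct. Let $\Delta=(x-y)(x-qy)(qx-y)$ and
\begin{gather*}
D_h\phi(x,y)=\frac{(1-q)\left[q(qx-y)\phi(x)-(x-qy)\phi(q^hx)\right]}{qx\Delta},\\
\omega(x,y)=\frac{(1-q)(x-qy-1+q^2)}{q\Delta},\qquad \rho(x,y)=\frac1{qy^2}\left(\frac1{x-qy}+\frac{q^2}{qx-y}\right).
\end{gather*}
Summing geometric progressions for $\phi=x^k$, we find
\begin{align*}
\mathsf U\phi&=D_1\phi(x,y)+D_1\phi(y,x),\\
\mathsf V\phi&=D_2\phi(x,y)-\frac{q\phi(y)+\phi(q^2y)}{qy^2(x-y)}+\rho(x,y)\phi(qy).
\end{align*}
(Both sides vanish for $k=0,1,2$.) If $\phi(q^hx)=(1-x)\phi(x)$, then $D_h\phi=\omega(x,y)\phi(x)$. If $\phi(x)=(1-x/q)\phi(q^hx)$, then $D_h\phi=-\omega(y,x)\phi(q^hx)$. The first case applies to $\sa$ and $\scc$, and the second to
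\begin{align*}
\widetilde\sa(x)&=\frac1{\sa(x/q)}=\sum_k\frac{(-1)^kq^{k(k-3)/2}x^k}{(q;q)_k},\\
\widetilde\scc(x)&=\frac1{\scc(x/q)}=\sum_k\frac{(-1)^kq^{k(k-2)}x^k}{(q^2;q^2)_k}.
\end{align*}
We obtain
\begin{align*}
\mathsf U\sa&=\omega(x,y)\sa(x)+\omega(y,x)\sa(y),\qquad -\mathsf U\widetilde\sa=\frac{\omega(y,x)}{\sa(x)}+\frac{\omega(x,y)}{\sa(y)},\\
\mathsf V\scc&=\omega(x,y)\scc(x)-\frac{(1+q-y)\scc(y)}{qy^2(x-y)}+\frac{\rho(x,y)}{\sr(y)},\\
\mathsf V\widetilde\scc&=-\omega(y,x)\sr(x)-\frac{(1+q-y)\sr(y)}{qy^2(x-y)}+\frac{\rho(x,y)}{\scc(y)}.
\end{align*}
For the proposed solution, the right sides of (\ref{rec}) are $-\theta\,\mathsf U\widetilde\sa$ and $\theta\,\mathsf V\widetilde\scc$. The four formulas show that both equations hold, and the claim follows.

\emph{Step 4.} On substitution in (\ref{W}), the terms containing $\omega$ cancel, and
$$\frac{\mathcal W}{\theta}=\frac{\beta(x)-\beta(y)}{x-y}+\rho(x,y)+\rho(y,x),\qquad \beta(x)=\frac{1+q-x}{qx^2}\,\scc(x)\sr(x).$$
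The function $\rho$ is homogeneous of degree $-3$. So for $i+j=n-1$ the coefficient of $x^iy^j$ in $\mathcal W/\theta$ is the coefficient of $x^n$ in $\beta$, whatever $i$ is. By the $q$-binomial theorem, $\scc\,\sr=\sum_kx^k(q;q^2)_k/(q^2;q^2)_k$. Hence
$$w(C)=\theta\,(1-q)^{n-1}\,\frac{(q;q^2)_{n+1}(1-q^{2n+2})}{(q^2;q^2)_{n+2}},$$
which is the inverse of (\ref{p}).
\end{proof}

\subsection{Proof of Theorem \ref{thmexc}}
By Lemmas \ref{excM} and \ref{excP}, the configuration is balanced. Write (\ref{p}) as $\prod_a(1-q^a)^{\varepsilon_a}$, and note that $\sum\varepsilon_a=-n$ and $\sum a\varepsilon_a=0$. Let
$$Z_0(s)=\prod_a\Gamma(1+as/2)^{\varepsilon_a},\qquad J_0(s)=\prod_a\left(\frac{2\pi}{\Gamma(-as/2)}\right)^{\varepsilon_a}.$$
By (\ref{conn}) and the reflection formula, on the imaginary axis
$$\one\cdot J=(\one\cdot I)\prod_a\left(-2\sin\frac{\pi as}2\right)^{\varepsilon_a},\qquad J_0=Z_0\prod_a\left(-2\sin\frac{\pi as}2\right)^{\varepsilon_a}.$$
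So the function equal to $\one\cdot I/Z_0$ on the right half-plane and to $\one\cdot J/J_0$ on the left half-plane is holomorphic outside $0$. It is bounded near $0$, hence entire.

Divide it by $D^s$, where $D=M_C\prod_a(a/2)^{-a\varepsilon_a/2}$. By Lemma \ref{rot} and Stirling's formula, the quotient has polynomial growth and is bounded on the positive axis. It is thus constant, and $\int_Tf^s=D^sZ_0(s)$. Finally $\int_T\log f=0$ and $Z_0'(0)=0$, so $D=1$. This is (\ref{newct}), with $s=2k$. The identity in law follows by comparing Mellin transforms. \qed

\subsection{Proof of Theorem \ref{thmmain}}\label{secmain}
Propositions \ref{gtbal} and \ref{equal} show that (1) implies (2). Propositions \ref{equal} and \ref{class} show that (2) implies (3).

Assume (3). Family (e) is balanced, as we have just seen. Families (a)--(d) are balanced because the following symmetries of $f$, together with lattice translations, act transitively on the chambers: the Weyl group in (a); the map $x\mapsto-x$ in (b); the sign changes and $x\mapsto(\frac12,\frac12)-x$ in (c); the permutations of $x_1,\dots,x_n$ in (d). So the direct sum $(R,m)$ is balanced, and the $J_C$ coincide. It follows that
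$$\frac{\mathbb E\left[f(X)^s\right]}{\int_Tf^s}=\frac{\langle g,1\rangle_s}{\langle1,1\rangle_s},$$
which is a rational function by Lemma \ref{pair}. As $s+b=\Gamma(s+b+1)/\Gamma(s+b)$, we may assume that $g=1$. The integral $\int_Tf^s$ does not depend on the choice of $\Lambda$, and is multiplicative under direct sums.

Family (e) is covered by Theorem \ref{thmexc}. For the other families, put $k_\mu=sm_\mu/2$. We quote the values of $\int_Tf^s$; they extend from integer to real $k_\mu\geq0$ by Carlson's theorem. In (a), let $\rho_\alpha=\frac12\sum_{\beta>0}k_\beta\langle\beta,\alpha^\vee\rangle$. The value is \cite{Mac,Opd}
$$\prod_{\alpha>0}\frac{(\rho_\alpha+k_\alpha+\frac12k_{\alpha/2})!\,(\rho_\alpha-k_\alpha-\frac12k_{\alpha/2})!}{(\rho_\alpha+\frac12k_{\alpha/2})!\,(\rho_\alpha-\frac12k_{\alpha/2})!}.$$
In (b), if $a,b,c$ are the three $k_\mu$, Dixon's sum \cite[\S3.4]{AAR} gives
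$$\frac{(2a)!\,(2b)!\,(2c)!\,(a+b+c)!}{a!\,b!\,c!\,(a+b)!\,(a+c)!\,(b+c)!}.$$
In (c), with $a=k_{2e_1}$, $b=k_{2e_2}$ and $c=k_{e_1\pm e_2}$, the integral is a form of Watson's sum and equals \cite[(7.1)]{KL}
$$\frac{(2a)!\,(2b)!\,(2c)!\,(a+b+2c)!}{a!\,b!\,c!\,(a+c)!\,(b+c)!\,(a+b+c)!}.$$
In (d), with $a=k_{e_0-e_1}$ and $c=k_{e_1-e_2}$, Morris's integral \cite{FW} gives
$$\prod_{j=0}^{n-1}\frac{(2a+jc)!\,((j+1)c)!}{(a+jc)!^2\,c!}.$$
All of these have the form (\ref{gt}). \qed

\subsection{Proof of Theorem \ref{thmirr}}
The groups in the statement have admissible configurations. For $U(N)$, $SO(2n)$ and $USp(2n)$, $R$ is a sum of copies of $A_1$, and for $SU(3)$ it is $A_2$. If the highest weight is a root, $R$ consists of all roots or of all short roots. For traceless symmetric matrices $R$ is of type $C$ or $BC$. In all these cases $m$ is constant. For cubic forms $R=G_2$, with $m=2$ on the short roots and $m=1$ on the long ones.

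Conversely, suppose that $|Z_K|$ has moments of Gamma type. Let $\Pi$ be the set of weights. By Theorem \ref{thmmain}, $R=\pm\Pi\setminus\{0\}$ is a root system, possibly reducible or non-reduced. We now use an inner product invariant under all automorphisms of $R$. These include the Weyl group $W_K$ of $K$. By Schur's lemma, $K$ is semisimple or contains all unitary scalars. We recall that the vertices of the convex hull of $\Pi$ form one $W_K$-orbit and have multiplicity $1$. If $K$ is semisimple, $0$ is interior to this hull.

\subsubsection{The case $N_0=0$}
The weights lie in one non-zero class modulo the root lattice of $K$. So there is a homomorphism $\chi$ from $\Z R$ onto a non-trivial cyclic group, with $\chi=1$ on $\Pi$.

Suppose that $R$ has a component other than $A_1$. Then there is a relation $\alpha+\beta=\gamma$ in $R$, possibly with $\alpha=\beta$. It forces the cyclic group to be $\Z/3\Z$, so $K$ is semisimple. Every homomorphism to $\Z/3\Z$ kills a root of each of $A_3$, $B_2$ and $G_2$. The components are therefore of type $A_1$, $BC_1$ or $A_2$. They meet $\Pi$ respectively in $\{\mu\}$, in $\{\mu,-2\mu\}$, and in three vectors with sum $0$. The first is impossible, as $0$ is interior to the hull. Every weight is then a vertex, so all weights have equal length, and the second is impossible too. A reflection cannot exchange two components of rank $2$, so there is a single component $A_2$. Thus $N=3$, $K$ has rank $2$, and $K=SU(3)$.

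Otherwise $R=\{\pm e_1,\dots,\pm e_d\}$, and again every weight is a vertex. If $K$ contains the scalars, then $N=d$ and $K$ has maximal rank in $U(N)$. If $K$ is semisimple, then $\Pi=R$ and the representation is self-dual, so $K$ has maximal rank in a conjugate of $SO(2d)$ or $USp(2d)$. As $W_K$ is transitive on $\Pi$, the roots of $K$ include all the $e_i-e_j$, after some changes of sign. In the semisimple case they include one further root. A closed subsystem with these properties is the whole root system of the ambient group, so $K$ equals this group.

\subsubsection{The case $N_0>0$}
Now $K$ is semisimple. Suppose first that it is not simple. Then $\Pi=\Pi_1+\Pi_2$, where $\Pi_1$ and $\Pi_2$ are orthogonal, non-trivial, and both contain $0$. Let $\alpha\in\Pi_1$ and $\beta\in\Pi_2$ be non-zero. Then $\alpha,\beta,\alpha+\beta\in R$, and the integrality of $\langle\alpha,(\alpha+\beta)^\vee\rangle$ gives $|\alpha|=|\beta|$. So all non-zero elements of $\Pi_1$ and $\Pi_2$ have the same length. If $\alpha'\in\Pi_1$ is not proportional to $\alpha$, the integrality of $\langle\alpha'+\beta,(\alpha+\beta)^\vee\rangle$ gives $(\alpha,\alpha')=0$. The reflection in $\alpha+\beta$ then sends $\alpha'+\beta$ to $\alpha'-\alpha\in\pm\Pi_1$, which has the wrong length. Hence $\Pi_1=\{0,\pm\alpha\}$, and likewise $\Pi_2=\{0,\pm\beta\}$. This is $SO(4)$ acting on traceless symmetric matrices.

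Finally let $K$ be simple. Then $\Z R$ is the root lattice of $K$, and $W_K$ permutes the components of $R$ transitively. The shortest roots of $R$ and the short roots of $K$ coincide, since both are the minimal vectors of this lattice. They form a system of type $A_1^n$, $A_n$, $D_n$ or $E_n$. Longer elements of $R$ can arise only through the inclusions
$$A_1^n\subset BC_n,\qquad A_2\subset G_2,\qquad D_n\subset C_n\ (n\geq3),\qquad D_4\subset F_4 .$$
The highest weight belongs to $R$. If it is not a root of $K$, then up to automorphisms of $K$ it is $2e_1$ for an orthogonal group, three times a fundamental weight for $SU(3)$, or $e_1+e_2+e_3+e_4$ for $USp(8)$. The first two are in the list. In the last case, the reflection in $e_1+e_2+e_3-e_4$ sends the highest weight to $2e_4$, which is not a weight, so $R$ is not a root system. This completes the proof. \qed

\end{document}
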